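\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\perf}{\mathrm{perf}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Poly-time universality of asexual evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which function classes can be evolved in polynomial time by the basic model of population genetics, the asexual Wright--Fisher process, when fitness measures agreement with labelled examples. Valiant's model of evolvability keeps one genotype at a time and is confined to statistical query (SQ) learning, so it cannot evolve parities. We show that populations are not confined in this way.

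(1) {\it Mutation, selection and drift can emulate every efficient learner.} If each generation is scored on a common fresh sample, then a population of polynomial size evolves exactly the efficiently PAC-learnable classes. This holds for every polynomial sample size and every inverse-polynomial strength of selection. There is no recombination, gene transfer or frequency-dependent fitness, and mutations never see the data.

(2) {\it Both diversity and a common sample are needed.} Parities cannot be evolved if individuals are scored on independent samples. With a common sample and three-valued hypotheses, $\Theta(n)$ coexisting hypotheses are necessary and sufficient for parities on $n$ bits.

The construction stores an example in the frequencies of different lineages, and then transfers it to every genome although lineages never exchange material. One lineage signals to the others by making them so small that a rare mutation fails to occur in them.
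\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Context and this paper}

Valiant \cite{Val09} proposed to measure the power of Darwinian evolution by treating it as a learning algorithm. A genome expresses a hypothesis, an efficient mutation algorithm proposes variants without looking at the data, and selection favors the variants that predict well. The main limitation proved in this theory is that evolution can be simulated by statistical queries \cite{Kea98}. It is therefore strictly weaker than PAC learning, with parities as the standard witness. Feldman \cite{Fel08,Fel09} turned this bound into exact characterizations and showed that they survive many changes to the selection rule.

These results concern a process that retains one genotype per generation. What changes when a whole population is retained? This has been studied by letting individuals interact. Recombination \cite{Kan11} and gene transfer \cite{SY19} speed up the simulation of query algorithms. Letting the population bias the distribution of examples makes parities accessible \cite{Kaz20}, through a stronger form of access to the target. To our knowledge, the basic case has remained open:
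\begin{quote}
{\it Does the SQ barrier hold for a finite asexual population that is subject only to mutation, selection and drift, in a common environment of i.i.d.\ examples?}
\end{quote}
In algorithmic terms, this is the genetic algorithm with fitness-proportional selection, fresh mini-batches and no crossover.

There is a good reason to expect that it does. An asexual genome has a single line of ancestors. Choosing one parent among $N$ conveys about $\log N$ bits per generation, and a learner that keeps only logarithmically many bits of each example can be simulated by statistical queries \cite{SVW16}. Different lineages may have been selected for different bits of the same example, but the model has no operation for putting those bits together.

(i) We answer the question in the negative. An asexual Wright--Fisher population of polynomial size can reproduce the output of any polynomial-time learner. Since the population can itself be simulated from examples, this characterizes what it can evolve.

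(ii) The result does not require strong selection, small samples or a tuned population size. Fitness differences may be inverse-polynomial, the sample may have any polynomial size, and one mutation algorithm works for all population sizes between a polynomial threshold and any prescribed upper limit.

(iii) We complement this with lower bounds. Parities become hard again if individuals are scored on independent samples, or if few distinct hypotheses are present at a time. So the additional power comes from exposing a diverse population to the same example.

\subsection{Problem formulation and learning objectives}

We work in the following setting.
\begin{itemize}
\item The domain is $\X=\{-1,1\}^n$, and examples $(x,y)$ are drawn from an unknown distribution $D$ on $\X\times\{-1,1\}$. We call $D$ {\it noiseless} if $y=f(x)$ for some function $f$.
\item A hypothesis is a map $h:\X\to[-1,1]$. Its performance on $D$, and on a batch $S$ of $s$ examples, are
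\[
\perf_D(h)=\E_{(x,y)\sim D}[y\,h(x)],\qquad \perf_S(h)=\frac1s\sum_{(x,y)\in S}y\,h(x).
\]
This is Valiant's measure of performance. The value $h(x)=0$ earns the expected score of a fair coin.
\item In each generation, all $N$ individuals are scored on one fresh batch. The scores affect the expected numbers of children and nothing else.
\item The objective is that, after polynomially many generations, all individuals express hypotheses of performance close to $1$, whatever the target in the class and whatever the distribution of $x$.
\end{itemize}

{\bf Example.} For $w\subseteq[n]$, let $\chi_w(x)=\prod_{j\in w}x_j$, and let $D_w$ be the law of $(x,\chi_w(x))$ for uniform $x$. Gaussian elimination finds $w$ from $O(n)$ examples. However, a fixed hypothesis has exponentially small performance on almost every $D_w$, so the expected fitness gives no useful direction in which to move.

\subsection{Informal results: frequencies as memory, absence as signal}\label{informal}

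Take one example $(x,y)$ per generation. Suppose that the population is divided evenly among the hypotheses $\pm1,\pm x_1,\dots,\pm x_n$. After one round of selection, the family that expressed $x_j$ is slightly larger than the family that expressed $-x_j$ if $yx_j=1$, and slightly smaller otherwise. The family sizes now determine the example. No individual knows it, but in a large population the sizes change slowly, so there is time to read them.

Reading them is the difficulty. In the infinite-population limit, genotype frequencies evolve by a linear map followed by a normalization. The genetic composition of one family is then unaffected by which other families exist. In a finite population there is an effect, because the other families determine how many members this family has. A mutation of probability $q$ almost certainly occurs in a family much larger than $1/q$, and almost certainly does not occur in a family much smaller than $1/q$.

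We use this effect to broadcast a bit. A few individuals of one family become {\it scouts}. If their lineage survives, it is made to fill almost the whole population, while the others shrink in proportion. The others then produce a rare, advantageous mutation. If there are no scouts, it appears many times in every family and takes over. If there are scouts, it does not appear. Each surviving non-scout can thus tell from its own genome whether scouts were present. The scouts are then removed, and the families return to their former sizes.

The probability of having scouts is nearly proportional to the size of the family that produces them. Repeating the procedure therefore writes estimates of all the family sizes into every genome.

\section{Results}

\subsection{Definitions and models}

\begin{definition}
An {\em evolution algorithm} consists of a founder genome $g_0\in\{0,1\}^*$, a randomized mutation algorithm $M$ that maps genomes to genomes, and an evaluation algorithm that computes $h_g(x)\in[-1,1]$ from a genome $g$ and a point $x$. We say that $g$ {\em expresses} $h_g$.
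\end{definition}

As in \cite{Val09}, $M$ may be any efficient algorithm, and its only input is one genome. We allow it to draw uniform integers from a given range.

\begin{definition}[Wright--Fisher process]\label{wf}
Fix a population size $N$, a batch size $s$ and a selection strength $\sigma\in(0,1)$. Generation $0$ consists of $N$ copies of $g_0$. A {\em step} produces the next generation as follows.
\begin{enumerate}
\item A batch $S\sim D^s$ is drawn independently of the past. An individual with genome $g$ has fitness $1+\sigma\,\perf_S(h_g)$.
\item Each of $N$ children independently picks a parent, with probability proportional to fitness.
\item A child whose parent has genome $g$ receives the genome $M(g)$, computed with fresh randomness.
\end{enumerate}
\end{definition}

This is the haploid Wright--Fisher model \cite{Ewe04} in an i.i.d.\ environment \cite{Gil73}. Starting from a fixed founder corresponds to evolvability with initialization, for which the SQ barrier of Valiant's model also holds.

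\begin{definition}
Let $s$ and $1/\sigma$ be efficiently computable and polynomially bounded in $n$. A concept class is {\em efficiently evolvable by a population} if, given $n$ and $\epsilon$, one can construct in time $\poly(n,1/\epsilon)$ an evolution algorithm and integers $N,G$ with the following properties. The genome length, the running times, $N$ and $G$ are at most $\poly(n,1/\epsilon)$. For every $D$ labelled by a function in the class, with probability at least $1-\epsilon$, all individuals of generation $G$ have performance at least $1-\epsilon$.
\end{definition}

\subsection{Positive results}

\begin{theorem}\label{main}
Let $A$ be an algorithm that takes $m$ examples and random bits $\omega$, runs in time $t_A$, and outputs a circuit $\X\to\{-1,1\}$. Let $s\ge1$ and $\bar N\ge2$ be integers, and let $\sigma,\delta\in(0,1)$ be rational. There are
\[
N_0=\poly(n,m,s,1/\sigma,1/\delta,\log\bar N),\qquad G=\poly(n,m,t_A,s,1/\sigma,1/\delta,\bar N),
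\]
and an evolution algorithm with hypotheses valued in $\{-1,0,1\}$, constructible and running in time polynomial in the same parameters as $G$, such that the following holds.

Let $N_0\le N\le\bar N$. Let $D$ be arbitrary if $s=1$ and noiseless if $s>1$. On the probability space of the Wright--Fisher process there are i.i.d.\ examples $z_1,\dots,z_m\sim D$ and independent uniform bits $\omega$ such that, with probability at least $1-\delta$, every individual of generation $G$ and of all later generations expresses $A(z_1,\dots,z_m;\omega)$.
\end{theorem}

\begin{corollary}\label{pac}
For every polynomial batch size and every inverse-polynomial selection strength, a concept class is efficiently evolvable by a population if and only if it is efficiently PAC learnable.
\end{corollary}

\begin{remark}
With $s=1$ the theorem makes no assumption on the labels, so it also transfers agnostic and noise-tolerant guarantees. In this case the construction has at most $2(n+1)$ distinct hypotheses in each generation before $G$.
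\end{remark}

\begin{remark}
In the construction, each genome has polynomially many possible mutants, and each of them has at least inverse-polynomial probability. These are the conditions that \cite{Val09} imposes on neighborhoods.
\end{remark}

\subsection{Negative results}

The {\it diversity} of a generation is the number of distinct hypotheses expressed in it. The process with {\it private batches} is that of Definition \ref{wf}, except that each individual is scored on its own independent batch.

\begin{theorem}\label{neg}
Consider any evolution algorithm whose hypotheses take values in a fixed symmetric set of $L$ numbers. Run it on $D_w$ for a uniformly random $w\subseteq[n]$, and let $\mathcal S$ be the event that some individual of generation $G$ has performance at least $1/2$.
\begin{enumerate}
\item[(a)] In the process of Definition \ref{wf}, for every $d$,
\[
\pp\{\mathcal S\text{ holds and generations }0,\dots,G-1\text{ have diversity}\le d\}\le 4N2^{-n}+sG\sqrt{L^d2^{-n}}.
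\]
\item[(b)] With private batches, $\pp\{\mathcal S\}\le 4N2^{-n}+sNG\sqrt{L2^{-n}}$.
\end{enumerate}
\end{theorem}

\subsection{Proof techniques: contests, probes and neutral drift}

{\bf Negative results.} We compare the process with its run on random labels, as in \cite{AS20}. If an example influences selection only through few possible outcomes, then for most parities the two runs can be coupled.

{\bf Positive results.} Three issues have to be addressed to carry out the plan of Section \ref{informal}.

First, we must be able to give a group of individuals an advantage without knowing anything about the labels. The favored group expresses $0$, and everyone else alternates between the constants $-1$ and $+1$. The alternating group has the lower geometric mean fitness, so it disappears when the favored group is reasonably large. If the favored group is empty, all fitnesses are equal. We call this a {\it contest}.

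Second, the broadcast bit depends on the fate of a single scout. Its lineage could end up with an intermediate size, in which case only a few signalling mutants would appear, and their takeover would erase the stored example. Lemma \ref{chain} shows that intermediate sizes are unlikely.

Third, the stored frequencies must survive polynomially many broadcasts. We arrange that the individuals carrying them are always numerous, and bound the drift by a martingale inequality. Four contests then make up a {\it probe}, which broadcasts one bit and nearly preserves the frequencies (Lemma \ref{probe}).

\section{Related literature}

\subsection{Evolvability and statistical queries}
Evolvability in Valiant's model equals learnability by correlational statistical queries \cite{Fel08}, and with quadratic loss it equals SQ learnability \cite{Fel09}. Keeping the state of a simulated learner in the genome is the method of those papers, and we use it too. Query lower bounds remain the standard route to non-evolvability; see \cite{Fel11} and, recently, \cite{FG26}. Kanade, Valiant and Vaughan \cite{KVV10} score all the mutants of a generation on a common sample, but keep only one of them. Theorem \ref{main} is consistent with all these results, since it relies on keeping many genotypes alive after they have been scored together.

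\subsection{Populations}
Kanade \cite{Kan11} uses recombination to simulate parallel correlational query algorithms in few generations, and Snir and Yohay \cite{SY19} obtain speed-ups from horizontal gene transfer. The closest earlier result in its conclusion is that of Kaznatcheev \cite{Kaz20}, who evolves noisy parities under frequency-dependent selection. In that model the population changes the distribution of the examples. In ours the examples are i.i.d., and the fitness of an individual depends only on its hypothesis and the batch.

Limits on the rate at which selection adds information to a genome go back to Kimura \cite{Kim61}; MacKay \cite[Ch.~19]{Mac03} compares the sexual and asexual rates. Our construction respects such limits, as it spends many generations on each bit. Contests rest on the classical fact that geometric mean fitness decides competition in a fluctuating environment \cite{Gil73}. Population protocols \cite{AADFP06} also compute with anonymous agents, but those agents read each other's states.

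\subsection{Universality of gradient methods}
Abbe and Sandon \cite{AS20} prove that stochastic gradient descent on a suitable neural net emulates any efficient learner, and \cite{AKMSS21} extends this to mini-batches by extracting examples from batch averages. Like these emulations, ours collects examples first and runs the learner afterwards. A gradient step writes a whole vector into weights that the same net can read at the next step. A selection step spreads the corresponding information over separate lineages, and most of our proof is spent on retrieving it. Theorem \ref{neg} applies the random-label comparison and the Fourier estimate of \cite{AS20} to populations; related bounds on learning from few bits per example are in \cite{SVW16}.

\section{Some challenging functions}

\subsection{Parities}
Apply Theorem \ref{main} to Gaussian elimination, with $s=1$. Parities then evolve under every input distribution, with diversity at most $2(n+1)$. By Theorem \ref{neg}(a) with $L=3$, any polynomial-size process that succeeds with constant probability must reach diversity $n/\log_23-O(\log n)$. The diversity needed for parities with three-valued hypotheses is thus $\Theta(n)$.

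\subsection{Conjunctions, decision lists and halfspaces}
With the performance measure used here, none of these classes is evolvable distribution-independently in Valiant's model \cite{Fel08,Fel11}. All three are efficiently PAC learnable, so a population evolves them under every input distribution. No margin assumption is needed for halfspaces.

\subsection{Classes that remain hard}
By Corollary \ref{pac}, the remaining obstacles are exactly those of PAC learning. For instance, Boolean formulae are not efficiently evolvable by a population under the cryptographic assumptions of \cite{KV94}.

\section{Proofs of negative results}

\begin{proof}[Proof of Theorem \ref{neg}]
Let $D_\star$ be uniform on $\X\times\{-1,1\}$. For a set $C$ of examples,
$D_w(C)-D_\star(C)=\E_{D_\star}[\mathbf 1_C(x,y)\,y\chi_w(x)]$.
The functions $y\chi_w(x)$ are orthonormal under $D_\star$, so Bessel's inequality gives $\E_w(D_w(C)-D_\star(C))^2\le2^{-n}D_\star(C)$. By Cauchy--Schwarz, every partition $C_1,\dots,C_K$ of the examples satisfies
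\begin{equation}\label{cells}
\E_w\sum_{l=1}^K|D_w(C_l)-D_\star(C_l)|\le\sum_{l=1}^K\sqrt{2^{-n}D_\star(C_l)}\le\sqrt{K2^{-n}}.
\end{equation}

Suppose that a generation expresses only the hypotheses $h_1,\dots,h_d$. The next step depends on an example only through $(yh_1(x),\dots,yh_d(x))$, that is, through its cell in a partition with at most $L^d$ cells. For each $w$, couple the process on $D_w$ with the process on $D_\star$ as follows. While the populations agree and have diversity at most $d$, couple the cells of each of the $s$ examples optimally. If all cells agree, make the same parent choices and mutations.

The probability that this coupling first fails at a given step is at most $s$ times the expected total variation distance between the two laws of the cell. The expectation is over the process on $D_\star$, restricted to diversity at most $d$, and the law of that process does not depend on $w$. By \eqref{cells}, the probability of a failure in $G$ steps, averaged over $w$, is at most $sG\sqrt{L^d2^{-n}}$.

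By Parseval's identity, a hypothesis has performance at least $1/2$ on at most four of the $D_w$. So generation $G$ of the process on $D_\star$ contains such a hypothesis for the random $w$ with probability at most $4N2^{-n}$. This proves (a). With private batches there are $sN$ examples per step, and each is used only through a partition with at most $L$ cells. The same argument gives (b).
\end{proof}

\section{Proofs of positive results: universality of asexual evolution}

Every genome contains a clock that $M$ increments, so all individuals follow one fixed schedule. Individuals express $0$ unless stated otherwise. A step is {\it idle} if all parents express $0$; children then choose their parents uniformly. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. We often use the following consequence of Chebyshev's inequality: a binomial variable with mean $\mu$ lies in $[\mu/2,2\mu]$ except with probability $4/\mu$.

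\subsection{Neutral drift}

\begin{definition}
Let $Z_1,\dots,Z_T$ be positive integers and $\rho_0\in[0,1]$. The {\em neutral chain} with these sizes is the Markov chain $\rho_0,\dots,\rho_T$ in which $Z_t\rho_t\sim\Bin(Z_t,\rho_{t-1})$ given $\rho_{t-1}$.
\end{definition}

\begin{lemma}\label{chain}
A neutral chain is a martingale. If $\rho_0>0$ and $U=\sum_{t=1}^T1/Z_t$, then for every $a>0$,
\begin{enumerate}
\item[(a)] $\pp\{\max_t|\rho_t-\rho_0|\ge a\}\le\rho_0U/a^2$;
\item[(b)] $\pp\{\rho_T>0\}\ge1-e^{-\rho_0/U}-T\rho_0$;
\item[(c)] $\pp\{0<\rho_T\le a\}\le2a/\rho_0+T\rho_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The martingale property is immediate. The $t$-th increment has variance $\E[\rho_{t-1}(1-\rho_{t-1})]/Z_t\le\rho_0/Z_t$, so (a) follows from Kolmogorov's maximal inequality for martingales.

Let $\tilde\rho_t$ be the chain with $\tilde\rho_0=\rho_0$ and $Z_t\tilde\rho_t\sim\Poi(Z_t\tilde\rho_{t-1})$. The total variation distance between $\Bin(Z,\rho)$ and $\Poi(Z\rho)$ is at most $\rho$ \cite{BH84}. The two chains can therefore be coupled so that they differ with probability at most $\sum_t\E\rho_{t-1}=T\rho_0$. We analyze $\tilde\rho$ by composing Laplace transforms, as is usual for branching processes in varying environments \cite{Agr75}. For $v>0$,
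\[
\E[e^{-\tilde\rho_t/v}\mid\tilde\rho_{t-1}]=e^{-\tilde\rho_{t-1}/F_t(v)},\qquad\text{where}\quad F_t(v)=\frac1{Z_t(1-e^{-1/(vZ_t)})}.
\]
Extend $F_t$ continuously by $F_t(0)=1/Z_t$. With $\theta=1/(vZ_t)$ we have
\[
F_t'(v)=\Big(\frac{\theta}{2\sinh(\theta/2)}\Big)^2\in(0,1].
\]
Thus $F=F_1\circ\dots\circ F_T$ is increasing and $1$-Lipschitz, $F(0)\le U$, and $\E e^{-\tilde\rho_T/v}=e^{-\rho_0/F(v)}$. Letting $v\to0$ gives $\pp\{\tilde\rho_T=0\}=e^{-\rho_0/F(0)}\le e^{-\rho_0/U}$, which proves (b). The derivative of $v\mapsto e^{-\rho_0/v}$ is at most $4e^{-2}/\rho_0$, so
\[
e^{-1}\,\pp\{0<\tilde\rho_T\le a\}\le e^{-\rho_0/F(a)}-e^{-\rho_0/F(0)}\le4e^{-2}a/\rho_0 .
\]
This proves (c).
\end{proof}

The next lemma locates neutral chains inside the process with selection.

\begin{lemma}\label{labels}
Consider consecutive generations, numbered $0,\dots,T$, in which each individual has a {\em type} and a {\em label}. Assume that:
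\begin{itemize}
\item labels are inherited unchanged;
\item the hypothesis of an individual, and the law of the type of its child, depend only on its type and the time;
\item the type of a child determines the type of its parent.
\end{itemize}
Condition on generation $0$, on the batches, and on the types of all individuals in these generations. Let $\tau_T$ be a type present in generation $T$, let $\tau_0,\dots,\tau_{T-1}$ be its ancestral types, and let $Z_t$ be the number of individuals of type $\tau_t$ in generation $t$. Then the frequency of any given label among these individuals is a neutral chain with sizes $Z_1,\dots,Z_T$.
\end{lemma}

\begin{proof}
Given the batches, the probability of an assignment of parents and types is a product over the children. The factor of a child is its parent's share of the total fitness, times the probability of the child's type given that parent. This factor depends on the choice of parent only through the parent's type. So, given all the types, the parents are independent, and each is uniform among the individuals of the required type.
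\end{proof}

\subsection{Contests}

From now on, $N\le\bar N$, and $T$ is the least even integer with $T\ge20s\sigma^{-2}\ln\bar N$.

\begin{definition}
A {\em contest} consists of steps $0,\dots,T$. Step $0$ is idle, and the mutation in it gives every child a {\em role}, either {\em resting} or {\em betting}. In step $t\ge1$, resting parents express $0$, betting parents express the constant $(-1)^t$, and roles are inherited. We write $Z_t$ for the number of resting children in step $t$.
\end{definition}

\begin{lemma}[A large resting group takes over]\label{contest}
Let $u\ge2$, and condition on an outcome of step $0$ with $Z_0\ge Tu^2$. For every $D$, with probability at least $1-20/u$, we have $Z_T=N$ and $Z_t\ge Z_0/u^2$ for all $t\le T$.
\end{lemma}

\begin{proof}
Let $\bar y_t$ be the mean label of the batch in step $t$. These variables are i.i.d., and $\E\bar y_t^2=(\E y)^2+(1-(\E y)^2)/s\ge1/s$. Resting parents have fitness $1$, and betting parents have fitness $r_t=1+(-1)^t\sigma\bar y_t\in(0,2)$. Put $R_t=r_1\cdots r_t$.

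We first control the batches. Since $\E[r_1r_2]=1-\sigma^2(\E y)^2\le1$, the sequence $R_0,R_2,R_4,\dots$ is a nonnegative supermartingale. Hence $\max_tR_t\le2u$ except with probability $1/u$. By the AM--GM and Jensen inequalities,
\[
\E\sqrt{r_1r_2}\le\Big(\E\,\frac{\sqrt{1-\sigma\bar y_1}+\sqrt{1+\sigma\bar y_1}}2\Big)^2\le\E\,\frac{1+\sqrt{1-\sigma^2\bar y_1^2}}2\le1-\frac{\sigma^2}{4s}.
\]
So $\E\sqrt{R_T}\le e^{-\sigma^2T/(8s)}\le N^{-5/2}$, and $R_T\le N^{-3}$ except with probability $1/N$. Fix batches for which both bounds hold.

Let $V_t=(N-Z_t)/(Z_t+1)$. Given $Z_{t-1}>0$, we have $Z_t\sim\Bin(N,p)$ with $(1-p)/p=r_t(N-Z_{t-1})/Z_{t-1}$. The identity $\binom Nj\frac{N-j}{j+1}=\binom N{j+1}$ gives
\[
\E[V_t\mid Z_{t-1}]\le\frac{1-p}p=r_t\Big(1+\frac1{Z_{t-1}}\Big)V_{t-1}.
\]
Let $\ell=Z_0/u^2$, so that $T\le\ell\le N/4$. Stop the process $V_t/(R_t(1+1/\ell)^t)$ when $Z_t<\ell$ or $t=T$. It is a nonnegative supermartingale with initial value at most $N/Z_0$, and $(1+1/\ell)^t\le e$ throughout.

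If it stops with $Z_t<\ell$, then $V_t\ge3N/(8\ell)$, so its value is at least $3N/(16eu\ell)$. By Markov's inequality this has probability at most $16e/(3u)\le15/u$. If it stops with $\ell\le Z_T<N$, then $V_T\ge1/N$, so its value is at least $N^2/e$. This has probability at most $e/N$. Since $N\ge u$, the four failure probabilities sum to at most $20/u$.
\end{proof}

\subsection{Reading a frequency}

Let $B$ and $\Lambda$ be positive integers, and let $\lambda\in(0,1]$. Assume that
\begin{equation}\label{scale}
B^{17}\le N\le\Lambda B^{17},\qquad\xi:=\frac{T+\Lambda^2}B\le c_0,
\end{equation}
where $c_0$ is a sufficiently small absolute constant. Put
\[
q=B^{-12},\qquad\eta=\frac{\lambda}{\Lambda B^{17}},\qquad b=qN\in[B^5,\Lambda B^5].
\]
Each individual holds a {\it marker} from a finite set. Markers are inherited unchanged during the following procedure.

\begin{definition}
A {\em probe} of the marker $v$ consists of four contests. In step $0$ of the first, before roles are assigned, each child with marker $v$ becomes a {\em scout} with probability $\eta$, and all other children become {\em carriers}. This status is inherited until the end of the probe. Roles are drawn independently as follows, and whoever does not rest bets.
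\begin{center}
\begin{tabular}{c|c|c}
contest & carriers & scouts\\\hline
1 & rest with probability $q$ & rest\\
2 & rest with probability $q$ & rest\\
3 & rest with probability $q$ & bet\\
4 & rest & bet
\end{tabular}
\end{center}
At the end of contest 3, each carrier records a bit in its genome: $1$ if it is betting and $0$ if it is resting.
\end{definition}

To follow the orders of magnitude, take $N=B^{17}$. In contest 1, a scout rests together with about $B^5$ carriers, so a surviving scout lineage grows to about $B^{12}$ individuals. Contest 2 then reduces the carriers to about $B^{10}$, too few for any of them to rest in contest 3. Without scouts, about $B^5$ carriers rest in contest 3 and take over.

\begin{lemma}[Broadcasting a bit]\label{probe}
Suppose that a probe of $v$ starts with marker frequencies $(p_{v'})_{v'}$. Let $J$ be the indicator that scouts are present at the end of contest 1.
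\begin{enumerate}
\item[(a)] $\pp\{J=1\}=\alpha p_v+O(\lambda^2)$, where $\alpha$ depends neither on $v$ nor on the frequencies, and $\Omega(\lambda/(\Lambda T))\le\alpha\le1$.
\item[(b)] With probability $1-O(\xi)$ the probe {\em succeeds}, meaning that at its end all individuals are carriers, all have recorded the bit $J$, and each marker frequency has changed by at most $2/B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y\sim\Bin(N,\eta p_v)$ be the number of scouts created. Note that $\lambda/\Lambda\le\eta N\le\lambda$. Within a single contest we can apply Lemma \ref{labels} with the role as type and the status as label. Thus, given the roles, the fraction of scouts (or of carriers) among the individuals with a given role is a neutral chain.

(a) We have $\pp\{Y=1\}=\eta Np_v+O(\lambda^2)$ and $\pp\{Y\ge2\}\le\lambda^2$, and $Y=0$ implies $J=0$. Given $Y=1$, there are $\Bin(N-1,q)$ resting carriers, and markers play no further part in the contest. So $\beta=\pp\{J=1\mid Y=1\}$ depends neither on $v$ nor on the frequencies, and we take $\alpha=\eta N\beta$.

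To bound $\beta$, note that $Z_0=\Omega(B^5)$ with probability at least $1/2$. Lemma \ref{contest} with $u=40$ then gives $Z_t\ge Z_0/1600$ for all $t$, with probability at least $1/2$. On these events, Lemma \ref{chain}(b) applies with $\rho_0=1/Z_0$ and $U\le1600T/Z_0$. The scouts survive with probability at least $1-e^{-1/(1600T)}-O(T/B^5)=\Omega(1/T)$. Hence $\beta=\Omega(1/T)$.

(b) We discard a bounded number of events, each of probability $O(\xi)$. Lemma \ref{contest} is always used with $u=B$, which is allowed whenever $Z_0=\Omega(B^5)$.

{\it Contest 1.} We may assume that $Y\le B$ and that $\Theta(b)$ carriers rest, so that $Z_0=\Theta(b)$. By Lemma \ref{contest}, we may assume that $Z_t=\Omega(B^3)$ throughout and that $Z_T=N$. Let $\rho_t$ be the fraction of scouts among the resting individuals. If $Y\ge1$, then $\Omega(1/b)\le\rho_0\le O(B/b)$, and Lemma \ref{chain}(c) gives
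\[
\pp\{0<\rho_T\le1/(Bb)\}=O(1/B)+O(TB/b)=O(\xi).
\]
Since $\rho_t$ is a nonnegative martingale, it reaches $B/b$ with probability at most $\rho_0b/B=O(Y/B)$. As $\E Y\le1$, we may discard this event too. So at least half of the resting individuals are carriers at all times, and the final fraction $\rho=\rho_T$ of scouts satisfies
\begin{equation}\label{gap}
\rho=0\ \text{ if }J=0,\qquad\frac1{Bb}\le\rho\le\frac Bb\ \text{ if }J=1.
\end{equation}

{\it Contests 2--4 when $J=0$.} Everyone is a carrier. In each of contests 2 and 3, $\Theta(b)$ individuals rest initially. By Lemma \ref{contest} they take over, and their number stays $\Omega(B^3)$. So everyone records $0$. In contest 4 everyone rests.

{\it Contest 2 when $J=1$.} Step $0$ produces $\Theta(\rho N)$ resting scouts and $\Theta(b)$ resting carriers. By \eqref{gap}, $\rho N\ge B^{11}\ge b$. The fraction $\kappa_0$ of carriers among the resting individuals is therefore $\Theta(b/(\rho N))$. By Lemma \ref{contest}, $Z_t\ge Z_0/B^2$ throughout and $Z_T=N$. By Lemma \ref{chain}(a), the fraction of carriers stays within a factor $2$ of $\kappa_0$, except with probability
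\[
\frac{4U}{\kappa_0}\le\frac{4TB^2}{\kappa_0Z_0}=O(T/B^3).
\]
So there are always at least $\kappa_0Z_0/(2B^2)=\Omega(B^3)$ resting carriers. The final number of carriers is $\Theta(\kappa_0N)=\Theta(b/\rho)$. By \eqref{gap}, this lies between $\Omega(B^9)$ and $O(\Lambda^2B^{11})$.

{\it Contests 3 and 4 when $J=1$.} The expected number of resting children in step $0$ of contest 3 is $O(q\Lambda^2B^{11})=O(\Lambda^2/B)$. We may thus assume that there are none, and that $\Omega(B^9)$ of the children are carriers. Everyone bets, so the fraction of carriers is a neutral chain with all sizes equal to $N$. By Lemma \ref{chain}(a), their number stays $\Omega(B^9)$ except with probability $O(T/B^9)$. They all record $1$. In contest 4, $\Omega(B^9)$ carriers rest and all scouts bet. By Lemma \ref{contest} the carriers take over, and their number stays $\Omega(B^7)$.

{\it The markers.} Now let the type of an individual be its status together with the list of roles taken by its lineage during the probe, and let the label be its marker. Lemma \ref{labels} applies from the first generation born in the probe. We have shown that, with probability $1-O(\xi)$, the final population has a single type, and its ancestral types are carrier types with $\Omega(B^3)$ members in each of the $4(T+1)$ generations. This event depends only on the types. Condition on types for which it holds, and on the batches.

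Given the types, the carriers of the first generation have i.i.d.\ markers, with law
\[
p'_{v'}=p_{v'}\,\frac{1-\eta\mathbf 1\{v'=v\}}{1-\eta p_v},\qquad\text{and}\quad|p'_{v'}-p_{v'}|\le2\eta\le1/B.
\]
So the frequency of each marker $v'$ along the ancestral types is a neutral chain started at $p'_{v'}$, with $U=O(T/B^3)$. By Lemma \ref{chain}(a), the probability that one of these chains moves by $1/B$ or more is at most $\sum_{v'}p'_{v'}UB^2=O(T/B)$.
\end{proof}

\subsection{Emulation of arbitrary learners}

Selection sees a batch only through sums over its examples. The next lemma recovers the batch from such sums. It is a variant of the deterministic sketches based on residues modulo primes \cite{GM07}.

\begin{lemma}\label{sketch}
There are $k=\poly(n,s)$ efficiently computable functions $\phi_1,\dots,\phi_k:\X\to\{-1,0,1\}$ with the following property. Let $S$ be a batch of size $s$ in which no point appears with both labels. Then the multiset $S$ can be computed in polynomial time from the integers $s\cdot\perf_S(\phi_j)$, $j\in[k]$. For $s=1$ one can take $k=n+1$.
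\end{lemma}

\begin{proof}
Write $x_0=1$. For $s=1$, use $x_0,\dots,x_n$. In general, identify $\X$ with $\{0,\dots,2^n-1\}$. For each of the first $2sn+1$ primes $\ell$, each residue $a$ modulo $\ell$ and each $0\le j\le n$, use the function $\mathbf 1\{x\equiv a\bmod\ell\}\,x_j$. Denote the corresponding integer by $c_{\ell,a,j}$.

Let $\mu(x)$ be the sum of the labels of the copies of $x$ in $S$. By the assumption on $S$, the function $\mu$ determines the multiset. Fix any $x\in\X$. At most $sn$ primes divide one of the differences between $x$ and the other points of $S$. For every remaining prime, and hence for a majority of the primes, $c_{\ell,\,x\bmod\ell,\,j}=\mu(x)x_j$ for all $j$. Thus every point of $S$ occurs among the polynomially many vectors $(c_{\ell,a,j}/c_{\ell,a,0})_{j\in[n]}$ with $c_{\ell,a,0}\ne0$. For each such vector $x$ that lies in $\X$, we obtain $\mu(x)$ as the majority value of $c_{\ell,\,x\bmod\ell,\,0}$ over $\ell$.
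\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $k$ be as in Lemma \ref{sketch}. For sufficiently large absolute constants $C_1,C_2$, set
\[
u=\Big\lceil\frac{100}\delta\Big\rceil,\qquad\Lambda=2^{19}Tu^3,\qquad\frac1\lambda=\Big\lceil\frac{C_1k^2s\Lambda T}\sigma\Big\rceil,\qquad Q=\Big\lceil\frac{8km}{\delta\lambda^4}\Big\rceil,
\]
\[
B_0=\Big\lceil\frac{C_2\,mkQ(T+\Lambda^2)}{\delta\lambda^2}\Big\rceil,\qquad N_0=\Lambda B_0^{17}.
\]
The schedule has four phases. Whenever a prescribed computation is undefined, $M$ uses an arbitrary default value.

{\bf Phase 1: estimating the population size.} We sample at geometrically increasing rates, as in probabilistic counting \cite{FM85}. For $i=\lceil\log_2\bar N\rceil,\dots,1,0$, run one contest. In its step $0$, a child that has not inherited an estimate adopts the estimate $i$ with probability $2^{-i}$. Individuals with an estimate rest, and the others bet.

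The probability that anyone adopts an $i$ with $N2^{-i}<1/u$ is at most $2/u$. Let $i^*$ be the largest $i$ with $N2^{-i}\ge2Tu^2$. In contest $i^*$, the count $Z_0$ stochastically dominates $\Bin(N,2^{-i^*})$, so $Z_0\ge Tu^2$ except with probability $2/u$. By Lemma \ref{contest}, everyone has an estimate after that contest, except with a further probability $20/u$. So with probability at least $1-24/u\ge1-\delta/4$, every estimate $i$ in the population satisfies
\[
2^i/u\le N\le4Tu^2\,2^i.
\]
An individual with estimate $i$ sets $B=\lfloor(2^i/u)^{1/17}\rfloor$. Since $N\ge\Lambda$, we have $B\ge1$, and therefore $B^{17}\le N\le4Tu^3(2B)^{17}=\Lambda B^{17}$. Since $N\ge N_0$, we also have $B\ge B_0$. Thus \eqref{scale} holds.

{\bf Phase 2: agreeing on the estimate and on a seed.} All steps of this phase are idle. Each lineage first draws a seed, one symbol per step. The seed consists of $t_A$ uniform bits $\omega$ and uniform indices $i_1,\dots,i_m\in[s]$. The population then waits for $W=\lceil\bar N\ln(4\bar N/\delta)\rceil$ steps.

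Two given individuals at the end of the wait have different ancestors at its start with probability $(1-1/N)^W$. So, except with probability $N(1-1/N)^W\le\delta/4$, everyone has the same $B$ and the same seed as the first individual. Seeds have had no effect on selection. The seed of the first individual is therefore uniform, and it is independent of all later batches.

{\bf Phase 3: copying $m$ batches into every genome.} This phase has $m$ rounds, and the markers are the $2k$ pairs $(j,\pm)$ with $j\in[k]$. Each round proceeds as follows.
\begin{enumerate}
\item In an idle step, every child draws a new uniform marker $(j,\pm)$ and expresses $\pm\phi_j$.
\item In the next step, whose batch we call $S$, the children inherit the markers and express $0$.
\item Each marker is probed $Q$ times.
\end{enumerate}
Define the probability vector
\[
p^*_{(j,\pm)}=\frac{1\pm\sigma\,\perf_S(\phi_j)}{2k}.
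\]
The variances of the frequencies in a multinomial sample of size $N$ sum to at most $1/N$. So, except with probability $2B^2/N$, in each of the first two steps all marker frequencies are within $1/B$ of their conditional means. In that case the mean fitness in the second step is $1+O(k/B)$, and the frequencies after it are $p^*_v+O(k/B)$. As long as the probes succeed, Lemma \ref{probe}(b) shows that the frequencies remain
\[
p_v^*+O(kQ/B)=p_v^*+O(\lambda^2).
\]
By the choice of $B_0$, the probability that one of these multinomial estimates or one of the $2kQm$ probes fails is at most $2mB^2/N+O(kQm\xi)\le\delta/4$.

Fix a round and a marker $v$. For each of its $Q$ probes, consider $J-\pp\{J=1\mid\text{past}\}$, replaced by $0$ if a failure has already occurred. These are martingale differences bounded by $1$, so their average exceeds $\lambda^2$ in absolute value with probability at most $1/(Q\lambda^4)$. Summed over all rounds and markers, this is at most $2km/(Q\lambda^4)\le\delta/4$.

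Assume that none of these failures occurs. Then all individuals have recorded the same bits. By Lemma \ref{probe}(a), the fraction $\pi_v$ of ones recorded for $v$ in a given round satisfies
\[
\pi_v=\alpha p_v^*+O(\lambda^2),\qquad\text{so that}\qquad\pi_v/\alpha=p_v^*+O(\lambda\Lambda T).
\]
The number $\alpha$ depends on $D$ and $N$ and is unknown to $M$, but it cancels on normalizing:
\[
\hat p_v:=\frac{\pi_v}{\sum_{v'}\pi_{v'}}=p^*_v+O(k\lambda\Lambda T).
\]
It follows that
\[
\frac{ks}\sigma\big(\hat p_{(j,+)}-\hat p_{(j,-)}\big)=s\cdot\perf_S(\phi_j)+O(k^2s\lambda\Lambda T/\sigma).
\]
The error is below $1/2$ when $C_1$ is large enough. So $M$ obtains the integers $s\cdot\perf_S(\phi_j)$ by rounding, using only the genome it is given. Since $s=1$ or $D$ is noiseless, Lemma \ref{sketch} then gives the multiset $S$.

{\bf Phase 4: running the learner.} Let $S_1,\dots,S_m$ be the batches used in the second steps of the rounds. They occur at fixed times, so they are independent with law $D^s$. Let $z_l$ be the $i_l$-th element of $S_l$ in lexicographic order, counted with multiplicity, where $(\omega,i_1,\dots,i_m)$ is the seed of the first individual at the end of Phase 2. Then $z_l$ is a uniformly chosen member of $S_l$. Hence $z_1,\dots,z_m$ are i.i.d.\ with law $D$, and independent of $\omega$.

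In one more idle step, $M$ decodes the examples from the genome, runs $A$ on them with the bits of its seed, and makes the child express the resulting circuit. From then on $M$ is the identity. The failure probabilities above sum to at most $\delta$. Outside the failure events, every individual from this step onward expresses $A(z_1,\dots,z_m;\omega)$.

The number of steps is $G=O(T\log\bar N+t_A+m+W+mkQT)$. The genome holds the clock, the estimate, the seed, the current marker, status and role, the recorded bits and the final circuit. Its length and the running times are polynomial, as claimed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{pac}]
Let $A$ be an efficient PAC learner, run with error $\epsilon/2$ and failure probability $\epsilon/2$. Apply Theorem \ref{main} with $\delta=\epsilon/2$. Since $N_0$ grows only polylogarithmically with $\bar N$, some $\bar N=\poly(n,1/\epsilon)$ satisfies $\bar N\ge N_0$, and we take $N=\bar N$. A Boolean hypothesis with error at most $\epsilon/2$ has performance at least $1-\epsilon$.

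Conversely, a learner can simulate the process in polynomial time from $sG$ examples, and output the sign of the hypothesis $h$ of one individual of generation $G$. Its error is at most $\pp\{yh(x)\le0\}\le1-\perf_D(h)$.
\end{proof}

\subsection{Additional comments on the emulation}

The fixed founder can be replaced by periodic restarts. Let the clock run modulo $\lceil G/\epsilon\rceil$, and let $M$ output $g_0$ whenever the clock returns to zero. Starting from $N$ copies of any genome, every complete period is then a fresh run. With probability at least $1-\delta$, the learned hypothesis is expressed during a $1-\epsilon$ fraction of that period. We do not know whether universality holds from an arbitrary initial population, in which the clocks may disagree.

The mutation algorithm is engineered, as in the general simulations of \cite{Fel08,Fel09}, and the population is very large; we have not tried to reduce the exponent $17$. The theorem is not a claim about how organisms adapt. It shows that an SQ lower bound does not rule out evolution by a population, even without sex. To obtain such a conclusion one must restrict the model further, for example by limiting the mutations, the diversity or the extent to which individuals share their environment.

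\end{document}
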